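\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A two-phase strategy of polynomial bit complexity for planar Poisson control problems with analytic data and nonzero control bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed optimal control of the Poisson equation with box constraints on the control is considered. The optimal control has kinks along an unknown free boundary, and the known finite element estimates give a cost that is exponential in the number of correct digits. We prove that a two-phase strategy computes the solution of the continuous problem to accuracy $2^{-n}$ in the maximum norm with a number of bit operations that is polynomial in $n$. The domain is planar, bounded, convex and semialgebraic, the data are analytic and computable in polynomial time, and the two bounds are nonzero constants. Nothing is assumed about the active set. Phase-I solves the problem to a fixed accuracy. Phase-II runs the primal-dual active set method in function space and regularly compresses the active sets. The main step is a structure theorem: even at degenerate points, the free boundary lies within $2^{-n}$ of polynomially many uniformly analytic arcs. The exponent and finitely many parameters of the algorithm depend on the problem, but not on $n$.
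\end{abstract}

\section{Introduction}
This paper concerns the cost of solving the following control constrained problem to high accuracy:
\begin{equation}\label{P}
\left\{\begin{aligned}
&\min_{(y,u)\in H^1_0(\Omega)\times L^2(\Omega)}\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Omega)}\\
&\qquad\text{s.t.}\qquad -\Delta y=u+y_c\ \text{ in }\Omega,\qquad a\le u\le b\ \text{ a.e. in }\Omega,
\end{aligned}\right.\tag{P}
\end{equation}
where $\Omega\subset\mathbb R^2$ and $\alpha>0$.

We first recall what is known about discretization errors. The error of the control is $O(h)$ for piecewise constant elements \cite{Falk}. For piecewise linear elements it is $o(h)$ \cite{Casas}, and $O(h^{3/2})$ under assumptions on the active set \cite{Roesch}. Variational discretization \cite{Hinze} and postprocessing \cite{MR} give $O(h^2)$. R\"osch and Wachsmuth \cite{RW} reach orders up to $h^4$ on locally refined meshes. These rates are algebraic, so they guarantee $n$ digits only at a cost exponential in $n$. The obstacle is the kink of the control along the boundary of the active set. The closest earlier result that we know is due to Wachsmuth and Wurst \cite{WW}, see also \cite{Wurst}. They prove exponential convergence of $hp$ elements for \emph{boundary} control, assuming that the control has finitely many switching points. For distributed control the switching set is curved, and it may be singular.

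Next, we turn to solution methods. The primal-dual active set (PDAS) method \cite{BIK} is a semismooth Newton method, and it converges locally superlinearly in function space \cite{HIK,Ulbrich}. Song and Yu \cite{SY} start it from the output of an inexact heterogeneous ADMM (ihADMM). They formulate this two-phase strategy in function space, with the aim of solving \eqref{P} accurately and fast, and then carry it out on a fixed mesh. In their first example, with $173345$ unknowns, Phase-II brings the discrete residual to about $10^{-12}$, while the discretization error is about $2\cdot10^{-5}$. This raises the question whether Phase-II can deliver digits of the continuous solution at a comparable rate. For equations with a polynomial nonlinearity, a cost polynomial in the number of digits is proved in \cite{HHSW}. For the role of analytic data in such bounds we refer to \cite{KMRZ}. For general polynomial time data, even the Poisson equation is $\#P$-hard \cite{KSZ}.

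We answer this question positively in the sense of complexity theory. Under Assumption \ref{ass} below, which involves only the data, the optimal control can be computed to accuracy $2^{-n}$ in the maximum norm with $O(n^C)$ bit operations (Theorem \ref{main}). Neither strict complementarity nor regularity of the active set is assumed. The statement is about each fixed problem: the constants, the exponent and finitely many parameters of the algorithm depend on the problem.

We show that $O(\log n)$ PDAS steps suffice and that each step can be carried out in time polynomial in $n$ and the size of its input. This is not enough, because each step enlarges the description of the active sets. One has to know that the exact active set has a short approximate description, and one has to find it. Its boundary lies in the zero sets of two functions $w$, each solving a nonsmooth equation of fourth order. Such a zero set may contain nearly multiple curves. For instance, $w$ may look like $\eta^2-g(\xi)$, where $g$ is tiny and fails to be analytic at each of its sign changes. Theorem \ref{structure} shows that the zero set is nevertheless within $2^{-n}$ of $n^C$ uniformly analytic arcs. The proof runs a local Newton iteration on clusters of curves. Splitting a cluster multiplies the number of pieces by a power of $n$, but this can happen only a bounded number of times. All other steps multiply a weighted number of pieces by a constant.

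Several tools are taken from elsewhere. These are the tangential analytic estimates of Morrey and Nirenberg \cite{MN}, the local expansion of Bers \cite{Bers}, cone splitting as in \cite{CNV}, and the argument behind Cartan's lemma \cite{Levin}. Covering an algebraic curve by logarithmically many analytic charts follows Yomdin \cite{Yomdin}. Alternating error reduction with coarsening is familiar from adaptive finite elements \cite{BDD}.

The paper is organized as follows. Section \ref{sec2} describes the two-phase method and states the main theorem. Section \ref{sec3} contains the structure theorem. Section \ref{sec4} treats the Newton equations and the compression step, and proves the main theorem. Section \ref{sec5} gives concluding remarks. Two lemmas are proved in the Appendix.

The following assumption is in force throughout.
\begin{assumption}\label{ass}
{\rm(i)} $\Omega\subset\mathbb R^2$ is bounded, open and convex, and is described by finitely many polynomial inequalities with rational coefficients.
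{\rm(ii)} The numbers $\alpha>0$ and $a<b$ are rational, and $ab\ne0$.
{\rm(iii)} The functions $y_d,y_c$ are real analytic near $\bar\Omega$. Polynomials with rational coefficients that approximate them within $2^{-n}$ on $\bar\Omega$ can be computed in time polynomial in $n$.
\end{assumption}
The first example of \cite{SY}, whose exact solution is unknown, satisfies this assumption. We write $C,c$ for positive constants that depend only on the problem, and $\asymp$ for equality up to such factors. $B(z,t)$ is a disc in $\mathbb R^2$, $D(\xi,t)$ is a disc in $\mathbb C$, and $\lambda B$ is the concentric dilate of $B$. Let $\mathcal S$ be the solution operator of the Dirichlet problem for $-\Delta$.

\begin{proposition}\label{ell}
$\|\mathcal Sv\|_{H^2}\le C\|v\|_{L^2}$ and $\|\mathcal Sv\|_{W^{1,\infty}}\le C\|v\|_{L^\infty}$.
\end{proposition}
\begin{proof}
The first bound is \cite[Theorem 3.2.1.2]{Grisvard}. Let $t$ be the distance from a supporting line of $\Omega$. The barrier $t(\operatorname{diam}\Omega-t)$ gives $|\mathcal Sv|\le C\|v\|_{L^\infty}\dist(\cdot,\partial\Omega)$. The interior gradient estimate then gives the second bound.
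\end{proof}

\section{A two-phase method in function space}\label{sec2}
\subsection{The PDAS step}
The solution of \eqref{P} is characterized by
\[
y^*=\mathcal S(u^*+y_c),\qquad p^*=\mathcal S(y_d-y^*),\qquad u^*=\Pi_{[a,b]}(p^*/\alpha).
\]
Given a measurable partition $\Omega=\mathcal A_a\cup\mathcal A_b\cup\mathcal I$, put $V=\alpha^{-1}1_{\mathcal I}$ and $g=a1_{\mathcal A_a}+b1_{\mathcal A_b}$. A PDAS step solves the Newton equations
\begin{equation}\label{newton}
y=\mathcal S(Vp+g+y_c),\qquad p=\mathcal S(y_d-y).
\end{equation}
A function $\tilde p$ \emph{induces} the partition with $\mathcal A_a=\{\tilde p<\alpha a\}$ and $\mathcal A_b=\{\tilde p>\alpha b\}$. The next estimates are of a standard type, compare \cite{Ulbrich}.

\begin{lemma}\label{pdas}
System \eqref{newton} has a unique solution. It is bounded in $W^{1,\infty}$, and it is stable in $L^2$ under $L^2$ perturbations of the two equations, uniformly in the partition. Moreover,
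\begin{equation}\label{res}
\|p-p^*\|_{L^\infty}\le C\|Vp^*+g-u^*\|_{L^1}.
\end{equation}
If the partition is induced by $\tilde p$ and $\|\tilde p-p^*\|_{L^\infty}\le e$, then
\begin{equation}\label{res2}
\|p-p^*\|_{L^\infty}\le Ce\sum_{\ell\in\{a,b\}}\bigl|\{|p^*-\alpha\ell|\le e\}\bigr|.
\end{equation}
\end{lemma}
\begin{proof}
Eliminating $p$ leaves an equation for $y$ with the self-adjoint operator $I+\mathcal SV\mathcal S\ge I$. Together with Proposition \ref{ell}, this gives the first assertions. Put $r=Vp^*+g-u^*$. Then
\[
\|y-y^*\|_{L^2}^2=-\bigl(p-p^*,V(p-p^*)+r\bigr)\le\|p-p^*\|_{L^\infty}\|r\|_{L^1}.
\]
Since $\|p-p^*\|_{L^\infty}\le C\|y-y^*\|_{L^2}$, we get \eqref{res}. For an induced partition, $|r|\le e/\alpha$, and $r$ vanishes outside the sets in \eqref{res2}.
\end{proof}

\subsection{The algorithm and the main result}
Let $F\ne0$ be a polynomial with rational coefficients whose real zero set $Z(F)$ contains $\partial\Omega$. Its \emph{cells} are the components of $\Omega\setminus Z(F)$. A \emph{pattern} is such an $F$ together with an assignment of each cell to $\mathcal A_a$, $\mathcal A_b$ or $\mathcal I$. A \emph{piecewise polynomial} is such an $F$ together with a polynomial with rational coefficients for each cell. On $Z(F)$ we use the polynomial of the first adjacent cell. The \emph{size} of these objects is their bit length, with polynomials written densely.

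We use the following consequence of cylindrical algebraic decomposition \cite{BPR}. For a fixed number of real variables, one can in polynomial time eliminate quantifiers, decide whether a semialgebraic set is empty, and compute its components with a point in each. In particular, the pattern induced by a piecewise polynomial can be computed in polynomial time.

In Algorithm \ref{alg}, the integers $K$, $J$ and $n_0$ do not depend on $n$. They are chosen in Section \ref{sec4}.

\begin{algorithm}[H]
\caption{Two-phase strategy with compression for \eqref{P}}\label{alg}
\textbf{Phase-I.} Take a piecewise polynomial $\tilde p$ with $\|\tilde p-p^*\|_{L^\infty}\le2^{-Kn_0}$. Set $\nu=n_0$.\\
\textbf{Phase-II.}
\begin{description}
\item[Step 1] Compress $\tilde p$ to a pattern at level $\nu$ (Proposition \ref{compress}).
\item[Step 2] Starting from this pattern, make $J$ PDAS steps, each solved to accuracy $2^{-2K\nu-1}$ (Proposition \ref{solve}). Call the result $\tilde p$.
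\item[Step 3] Double $\nu$. If $2^{-K\nu}>\min\{1,\alpha\}2^{-n}$, go to Step 1. Otherwise return $\tilde p$ and $\tilde u=\Pi_{[a,b]}(\tilde p/\alpha)$.
\end{description}
\end{algorithm}

Phase-I does not depend on $n$, so any convergent method will do. This is the role that the ihADMM on a fixed mesh has in \cite{SY}.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, the parameters of Algorithm \ref{alg} and of its subroutines can be chosen, depending only on the problem, so that the following holds. For every $n\ge1$, the algorithm stops after at most $Cn^C$ bit operations and returns piecewise polynomials with $a\le\tilde u\le b$ and
\[
\|\tilde u-u^*\|_{L^\infty(\Omega)}\le2^{-n},\qquad\|\tilde p-p^*\|_{L^\infty(\Omega)}\le2^{-n}.
\]
\end{theorem}

\section{Piecewise Analytic Approximation of the Free Boundary}\label{sec3}
Fix $\ell\in\{a,b\}$ and put $w=p^*-\alpha\ell$. For an integer $\mu\ge1$, to be chosen below, let
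\[
Z_n=\{z\in\Omega:\ |w(z)|\le2^{-7\mu n}\}.
\]
A disc $B$ of radius $t$ is \emph{resolved} if the following holds in some orthonormal coordinates $(\xi,\eta)$ with origin at its centre. There are at most $\mu$ functions $\gamma_i$, holomorphic in $D(0,4t)$, real on the real axis and with $|\gamma_i'|\le1$, such that every point of $Z_n\cap2B$ satisfies $|\eta-\gamma_i(\xi)|\le2^{-n}$ for some $i$. Discs of radius at most $2^{-n-1}$ are resolved, with $\gamma_1=0$.

\begin{theorem}\label{structure}
Under Assumption \ref{ass} there are $\mu$ and $C$ such that, for both values of $\ell$ and all large $n$, the set $Z_n$ is covered by at most $n^C$ resolved discs.
\end{theorem}

The theorem gives $|Z_n|\le Cn^C2^{-n}$, and hence the following bound.
\begin{corollary}\label{measure}
There is $\theta>0$ such that $|\{|w|\le t\}|\le Ct^\theta$ for all $t>0$.
\end{corollary}

\subsection{Two tools}
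The first tool gives analytic estimates for layered coefficients. They do not depend on the number or the thickness of the layers. We say that a function $g$ is \emph{nearly constant} on $D(\xi_0,r)$ if $g(\xi_0)\ne0$ and $|g-g(\xi_0)|\le|g(\xi_0)|/4$ there. Finitely many functions, holomorphic in $D(0,1)$ and real on $(-1,1)$, form a \emph{stack} if all their differences are nearly constant and one of them satisfies $\gamma(0)=0$ and $|\gamma'|\le5$.

\begin{lemma}\label{layers}
Let $\Sigma$ be the union of the real graphs of a stack. Let $O\subset\mathbb R^2$ be open and convex, with $\partial O\cap B(0,1)\subset\Sigma$ and $|O\cap B(0,t)|\ge t^2/M_0$ for $t\le1$. Let $U\in H^1(O\cap B(0,1))^2$ vanish on $\partial O$ and satisfy $|U|\le M$ and $-\Delta U=\mathsf BU+G$. On each component of $(O\cap B(0,1))\setminus\Sigma$, suppose that $\mathsf B$ is a constant matrix of norm at most $M_0$, and that $G$ extends holomorphically to the unit ball of $\mathbb C^2$ with bound $M$.

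Then, from each component of $(O\cap B(0,c))\setminus\Sigma$, the function $U$ extends holomorphically to the ball of radius $c$ in $\mathbb C^2$, with bound $CM$. Here $c$ and $C$ depend only on $M_0$.
\end{lemma}
The proof is in the Appendix. There and below we use the linear Cauchy--Kovalevskaya theorem in the form given by its proof with majorants \cite{John}. Suppose that the coefficients, the initial curve and the data are holomorphic and bounded on a fixed ball, and that the curve is uniformly noncharacteristic. Then the solution is holomorphic on a fixed smaller ball, where it is bounded by a constant times the bound for the Cauchy data and the right-hand side.

The second tool is a weighted form of Cartan's lemma.

\begin{lemma}\label{cartan}
Given $N$, $0<\lambda_1<\lambda_2$ and $0<c_0<1$, there are $h_0$ and $C$ with the following property. Let $g_1,\dots,g_N$ be holomorphic and bounded by $1$ in $D(0,1)$, and real on $(-1,1)$. Put $g=\max_j|g_j|$ and let $h_0\le h\le\Lambda$. For $|\xi|\le1/2$, let $R(\xi)$ be the largest $t\le1/2$ such that $g\le e^{-\lambda_1\Lambda}$ on $D(\xi,t)$. Then
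\[
X=\{\xi\in[-e^{-h},e^{-h}]:\ g(\xi)\le e^{-\lambda_2\Lambda}\}
\]
is covered by intervals $|\xi-\xi_l|\le c_0e^{-h_l}R(\xi_l)$, where $R(\xi_l)>0$,
\[
h_0\le h_l\le\Lambda\qquad\text{and}\qquad\sum_lh_l^{-2}\le Ch^{-2}.
\]
\end{lemma}
\begin{proof}
We take $h_0$ large. On $D(0,2e^{-h/2})$, the Taylor polynomial $\hat g_j$ of degree $\nu=\lfloor4\lambda_2\Lambda/h\rfloor$ approximates $g_j$ within $e^{-\lambda_2\Lambda}$. Write $\Gamma=\sum_j\hat g_j^2=\kappa\prod_i(\xi-z_i)$ and
\[
m(\xi,t)=\log|\kappa|+\sum_i\log\max\{t,|\xi-z_i|\},
\]
with $m=-\infty$ if $\Gamma=0$. For $\xi\in X$ we have $\Gamma(\xi)\le4Ne^{-2\lambda_2\Lambda}$. So there is a largest $t_\xi\in(0,e^{-h/2}]$ with $m(\xi,t_\xi)\le-(\lambda_1+\lambda_2)\Lambda$. On the real diameter of $D(\xi,t_\xi)$ we have $\hat g_j^2\le\Gamma\le4^\nu e^{m(\xi,t_\xi)}$. By the Bernstein--Walsh inequality, $|\hat g_j|\le5^\nu e^{-(\lambda_1+\lambda_2)\Lambda/2}$ on this disc. Hence $R(\xi)\ge t_\xi$.

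We claim that $X$ is covered by intervals with centres $\xi\in X$ and half-lengths $5t_\xi e^{-s_\xi}$, where $3\le s_\xi\le\Lambda$ and $\sum s_\xi^{-2}\le Ch^{-2}$. If some $t_\xi$ equals $e^{-h/2}$, one interval with $s_\xi=h/2$ suffices. Otherwise $\nu\ge1$. Let $n_\xi(s)\le2\nu$ be the number of zeros of $\Gamma$ in $D(\xi,t_\xi e^{-s})$, and put $\lambda=\min\{1,(\lambda_2-\lambda_1)/2\}$. Then
\[
\int_0^\infty n_\xi(s)\,ds=m(\xi,t_\xi)-\log\Gamma(\xi)\ge\lambda\Lambda.
\]
Put $s_0=\lambda\Lambda/(4\nu)$, so that $s_0\ge ch\ge3$. The integral over $s\ge s_0$ is at least $\lambda\Lambda/2$. Thus some $s_\xi\ge s_0$ satisfies $n_\xi(s_\xi)\ge\lambda\Lambda s_0/(2s_\xi^2)$. We may assume $s_\xi\le\lambda\Lambda$, since $n_\xi$ is integer valued and nonincreasing. By Vitali's lemma, we can select disjoint discs $D(\xi,t_\xi e^{-s_\xi})$ whose fivefold dilates cover $X$. Counting their zeros gives $\sum s_\xi^{-2}\le s_0^{-2}$, which proves the claim.

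On each interval of the claim, $R\ge t_\xi/2$. We cut it into at most $Ce^{h_0}/c_0$ equal pieces and give each piece the value $h_l=\max\{h_0,s_\xi\}$.
\end{proof}

\subsection{Discs of finite order}
Let $f=-\Delta y_d-y_c-\ell$. The optimality system gives $\Delta^2w+(u^*-\ell)=f$, and $|u^*-\ell|\le|w|/\alpha$. Since $w=-\alpha\ell\ne0$ on $\partial\Omega$, the zero set of $w$ is a compact subset of $\Omega$. In a neighbourhood $\mathcal N$ of this set,
\begin{equation}\label{weq}
\Delta^2w+\chi(w)w=f,
\end{equation}
where $\chi(w)\in\{0,1/\alpha\}$ depends only on the sign of $w$.

The function $w$ vanishes nowhere to infinite order. Otherwise, testing the equation on small discs shows that $f$ does so too, and hence $f=0$. Then $U=(w,\Delta w)$ satisfies $|\Delta U|\le C|U|$ in $\Omega$, and it vanishes to infinite order by interior estimates. Strong unique continuation for this inequality \cite{Aronszajn} gives $w=0$, which contradicts the boundary values.

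At each zero $z_0$ we therefore have
\begin{equation}\label{bers}
w(z_0+z)=H(z)+o(|z|^k),
\end{equation}
where $H\ne0$ is a homogeneous polynomial of some degree $k$. This is the argument of \cite{Bers}. Choose a noninteger $s>0$ such that $w(z_0+z)$ is $O(|z|^s)$ but not $O(|z|^{s+1})$. Taylor expansion of the fundamental solution shows that the biharmonic potential of $\chi(w)w$ is a polynomial plus $O(|z|^{s+3})$. The rest of $w$ is analytic. Thus $w(z_0+z)$ is a nonzero polynomial of degree less than $s+3$, plus $O(|z|^{s+3})$.

For a small disc $B=B(z_0,t)\subset\mathcal N$, put $w_B(z)=w(z_0+tz)/\sup_B|w|$. Then
\begin{equation}\label{scaled}
\Delta^2w_B+t^4\chi(w_B)w_B=f_B,\qquad f_B=\pi_B+O(t)\ \text{ on the ball of radius $2$ in }\mathbb C^2,
\end{equation}
where $\pi_B$ is a polynomial of bounded degree with bounded coefficients. Indeed, $f$ either is zero or has bounded order of vanishing on $\bar\Omega$. So $f_B=\pi_B+O(t\|\pi_B\|)$ for a Taylor polynomial of fixed degree. Testing the equation with $\pi_B$ times a fixed bump function then bounds $\|\pi_B\|$.

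Let $\eps_k(B)$ be the distance of $w_B$ from the polynomials of degree at most $k$, in the maximum norm on the unit disc. We say that $B$ has \emph{order $k$} if $t\le\tau_k$ and $\eps_k(B)\le\tau_k$. The small constants $1/4\ge\tau_0\ge\tau_1\ge\dots$ are fixed by the next lemma.

\begin{lemma}\label{decay}
If $B$ has order $k$ and radius $t$, then for $z\in\frac34B$ and $0<s\le1/8$,
\[
\eps_k(B(z,st))\le C_k(\eps_k(B)+t)s^{1/2},\qquad\sup_{B(z,st)}|w|\ge c_ks^k\sup_B|w|.
\]
\end{lemma}
\begin{proof}
Let $q$ be a best approximation of $w_B$, and let $\eps=\eps_k(B)$. By \eqref{scaled}, $\Delta^2(w_B-q)$ is a polynomial of bounded degree plus $O(t)$. Testing shows that this polynomial is $O(\eps+t)$. Hence, up to an error $O(t)$, the function $w_B-q$ has $C^{k+1}$ norm $O(\eps+t)$ on $B(0,7/8)$. On a disc of radius $\vartheta\le1/8$ centred in $B(0,3/4)$ we have $\sup|w_B|\ge c\vartheta^k-\eps$. Taylor's formula gives
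\[
\eps_k(B(z,\vartheta t))\le C\vartheta\eps+C\vartheta^{-k}t\qquad\text{if }\eps\le c\vartheta^k/2.
\]
Fix $\vartheta$ with $C\vartheta\le\vartheta^{1/2}/2$, and then take $\tau_k$ small. Iteration proves the first bound for $s=\vartheta^j$, and hence for all $s$.

For the second bound, measure a polynomial on a disc about $z$ by the largest maximum norm of its homogeneous parts at $z$. When the radius is multiplied by $\vartheta$, this norm is multiplied by at least $\vartheta^k$. Passing to the next best approximation at step $j$ changes it by a factor $1+O(\tau_k\vartheta^{j/2})$. The product of these factors is bounded below.
\end{proof}

By \eqref{bers}, the zero set of $w$ is covered by finitely many discs $\frac12B$, where each $B$ has some order. Let $\mu\ge1$ bound these orders for both values of $\ell$. Outside these discs, $|w|\ge c$. By Lemma \ref{decay},
\begin{equation}\label{lower}
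\sup_{B(z,t)}|w|\ge ct^\mu\qquad\text{for every disc in }\Omega.
\end{equation}
So Theorem \ref{structure} follows from the following statements for $0\le k\le\mu$.
\begin{quote}
$(H_k)$\quad There is $C$ such that, for all large $n$ and every disc $B$ of order $k$, the set $Z_n\cap\frac12B$ is covered by at most $n^C$ resolved discs.
\end{quote}
The essential case is the one in which $w$ is close to a power of a linear function.

\begin{proposition}\label{aligned}
Let $1\le k\le\mu$ and assume $(H_{k-1})$. Let $n$ be large, and let $B\subset\mathcal N$ be a disc such that its radius and $\eps_k(B)$ are at most $n^{-5k}$. Suppose that, after a rotation,
\begin{equation}\label{power}
|w_B-e(\eta-\eta_*)^k|\le n^{-5k}\quad\text{on the unit disc}
\end{equation}
for some real $e$ and $|\eta_*|\le1/4$. Then $Z_n\cap\frac14B$ is covered by at most $n^C$ resolved discs.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{structure}, given Proposition \ref{aligned}]
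On a disc $B$ of order $0$ we have $|w|\ge\frac12\sup_B|w|$. By \eqref{lower}, either $B$ misses $Z_n$ or its radius is at most $2^{-n-1}$. This proves $(H_0)$.

Assume $(H_{k-1})$ and let $B_0$ have order $k$. Put $s=n^{-6k}$ and $\eps=s^k$. Cover $\frac12B_0$ by $n^C$ discs $\frac14B$, where $B$ has relative radius $\eps^3$. By Lemma \ref{decay}, the radius and the value of $\eps_k$ are at most $\eps$ for every disc contained in such a $B$.

Rescale $B$ to the unit disc. Let $q$ be a best approximation of $w_B$, and let $H$ be its part of degree $k$. Let $X$ be the set of $z\in\frac14B$ such that $B(z,s)$ does not have order $k-1$. The rest of $\frac14B$ is covered by $O(s^{-2})$ applications of $(H_{k-1})$. If $X$ is nonempty and $\operatorname{diam}X<1/16$, then $X\subset\frac14B'$ for a single disc $B'\subset B$ of radius $1/4$. We then repeat the argument with $B'$. After at most $n$ repetitions the disc is small enough to be resolved.

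It remains to treat the case $\operatorname{diam}X\ge1/16$. On any $B(z,s)$ with $z\in X$, the function $w_B$ is within $Cs^k$ of a polynomial of degree $k-1$. As this disc does not have order $k-1$, we get $|w_B|\le Cs^k$ on it. Hence $q=H(\cdot-z)+O(s)$. Take $z,z'\in X$ with $|z-z'|\ge1/20$. Comparing the terms of degree $k-1$ gives $\partial_{z-z'}H=O(s)$. With the $\xi$-axis parallel to $z-z'$, we obtain $H=e\eta^k+O(s)$. So \eqref{power} holds and Proposition \ref{aligned} applies.
\end{proof}

\subsection{A local Newton step}
We now prove Proposition \ref{aligned}. We work in the unit disc and write $w$, $f$, $\chi$ for $w_B$, $f_B$, $t^4\chi$. Then $|e|\asymp1$, and $|\nabla w|\le C$ on $[-\frac12,\frac12]^2$. We may assume that $B$ has radius at least $2^{-n-1}$. By \eqref{lower}, $|w|\le2^{-5\mu n}$ on $Z_n$. All terms $o(1)$ refer to $n\to\infty$ and are uniform.

Put $\tau=n^{-4}$. An interval $I=[\xi_0-t,\xi_0+t]$ with $|\xi_0|\le3/8$ and $t\le1/8$ is \emph{flat} if, for some $\eta_0$,
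\[
|w-e(\eta-\eta_0)^k|\le\tau^k(t+|\eta-\eta_0|)^k\quad\text{on the strip }I\times[-\tfrac12,\tfrac12].
\]
On such a strip,
\begin{equation}\label{flat}
|w|+(\tau t)^k\asymp(|\eta-\eta_0|+\tau t)^k.
\end{equation}
By \eqref{power}, all intervals with $t=1/8$ are flat.

\begin{lemma}\label{nonflat}
If $I$ is not flat, the part of $Z_n$ in its strip is covered by at most $n^C$ resolved discs.
\end{lemma}
\begin{proof}
Enlarging $I$, we may assume that the concentric interval of half-length $\min\{2t,1/8\}$ is flat. By \eqref{flat}, the set to be covered has diameter at most $C(t+2^{-5n})$. If $t\le2^{-2n}$, one disc suffices. Otherwise put $s_0=c\tau^kt$ with a small $c$. We claim that each point $z=(\xi_1,\eta_1)$ of the strip is the centre of a disc of order $k-1$ with radius in $[s_0,1/8]$. Then $O(\tau^{-2k})$ applications of $(H_{k-1})$ finish the proof.

Suppose that the claim fails at $z$. For $s_0\le s\le1/8$, let $M_s=\sup_{B(z,s)}|w|$. Let $q_s$ be a best approximation of degree $k$ on $B(z,s)$, and let $H_s$ be its part of degree $k$. By Lemma \ref{decay}, $|w-q_s|\le Cn^{-5k}s^{1/2}M_s$ on this disc. Since the disc does not have order $k-1$, it follows that $M_s\le C\|H_s\|s^k$. Consequently $\|H_s-H_{s'}\|\le Cn^{-5k}s^{1/2}\|H_s\|$ for $s/2\le s'\le s$. Starting from \eqref{power}, we find $H_s=e\eta^k+O(n^{-5k})$ and $M_s\le Cs^k$ for all $s\ge s_0$.

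The coefficients of degree $j<k$ of $q_{s_0}$ at $z$ are $O(s_0^{k-j})$. Summing over dyadic radii, those of $q_s-q_{s_0}$ are $O(n^{-5k}s^{k-j})$. Thus
\[
|w-e(\eta-\eta_1)^k|\le C(n^{-5k}+s_0/s)s^k\quad\text{on }B(z,s).
\]
Within the unit disc this also holds for $s>1/8$, because there $w=q_{1/8}+O(n^{-5k})$. Taking $s=2t+|\eta-\eta_1|$ shows that $I$ is flat, a contradiction.
\end{proof}

Over flat intervals we describe the zero set by graphs with multiplicities. Put
\[
d=\frac1{2k},\qquad\omega=\frac d{1000k^3}.
\]

\begin{definition}\label{chart}
A \emph{chart} consists of a disc $D=D(\xi_0,r)$ whose real diameter $I$ is flat, a number $E>0$, and triples $(\gamma_i,e_i,m_i)$. The functions $\gamma_i,e_i$ are holomorphic in $D$ and real on $I$, and the real graphs of the $\gamma_i$ lie in the strip of $I$. The integers $m_i\ge1$ satisfy $\sum m_i\le k$. We put
\[
\varrho=(E/r^k)^\omega,\qquad A=E/\varrho,\qquad\sigma_i=(A/|e_i(\xi_0)|)^{1/m_i},
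\]
and call $\{\xi\in I,\ |\eta-\gamma_i(\xi)|\le\sigma_i\}$ the $i$th \emph{sleeve}. We require:
\begin{enumerate}
\item[\rm(C1)] $|\gamma_i'|\le1$, and all $e_i$ and $\gamma_i-\gamma_j$, $i\ne j$, are nearly constant on $D$;
\item[\rm(C2)] $E\le n^{-2k}r^k$;
\item[\rm(C3)] $|w-e_i(\xi)(\eta-\gamma_i(\xi))^{m_i}|\le E$ in the $i$th sleeve, and $|w|\ge A/2$ in the strip outside the sleeves;
\item[\rm(C4)] $4\sigma_i\le|\gamma_i(\xi_0)-\gamma_j(\xi_0)|$ for $i\ne j$.
\end{enumerate}
The \emph{rank} of the chart is $\sum(m_i-1)$.
\end{definition}

Note that $E^\omega\le\varrho=o(1)$ and $E\le A\le E^{1-\omega}$. By \eqref{power}, the real graphs satisfy $\gamma_i=\eta_*+o(1)$. The disc of radius $\min\{\sigma_i,r\}/3$ about $(\xi_0,\gamma_i(\xi_0))$ lies in the sleeve, where $|w|\le2A$. Lemma \ref{decay} and (C2) therefore give the upper bounds in
\begin{equation}\label{width}
cA\le\sigma_i\le CA^{1/k}\le r/n.
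\end{equation}
The lower bound follows from (C3) and $|\nabla w|\le C$.

\begin{lemma}\label{step}
There is $c_0\in(0,1/20)$ with the following property. For every chart and every $i$, there is a holomorphic function $W_i$ on $\{|\xi-\xi_0|<2c_0r,\ |\eta-\gamma_i(\xi)|<2\sigma_i\}$, real at real points, such that $|w-W_i|\le E^{1+d}$ on the corresponding part of the sleeve. Moreover,
\begin{equation}\label{prep}
W_i=U_i(\xi,\eta)\prod_{l=1}^{m_i}(\eta-\zeta_{il}(\xi)),\qquad U_i=(1+o(1))e_i(\xi),\qquad\zeta_{il}-\gamma_i=o(\sigma_i),
\end{equation}
where $U_i$ and the symmetric polynomials of the roots $\zeta_{il}$ are holomorphic.
\end{lemma}
\begin{proof}
The graphs of the $\gamma_i$ cut the strip into layers. By (C3) and (C4), $w$ has one sign on the part of each layer outside the sleeves. Let $\hat\chi$ be constant on each layer and equal to $\chi(w)$ on that part. By \eqref{width}, $(\hat\chi-\chi(w))w$ has $L^1$ norm $O(A^{1+1/k})$ on the strip. The fundamental solution of $\Delta^2$ is locally bounded and $\hat\chi=o(1)$. So a Neumann series gives $v=O(A^{1+1/k})$ with $\Delta^2v+\hat\chi v=(\hat\chi-\chi(w))w$. Thus $W=w-v$ satisfies
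\[
\Delta^2W+\hat\chi W=f\ \text{ in the strip},\qquad|w-W|\le CA^{1+1/k}=o(E^{1+d}).
\]
Let $z_i=(\xi_0,\gamma_i(\xi_0))$. By \eqref{flat} and $|w(z_i)|\le E$, we have $|w|\le Cr^k$ on $B(z_i,r)$. By \eqref{scaled} for this disc, $r^4|f|\le Cr^k$ on the corresponding complex ball. Interior estimates give $r^2|\Delta W|\le Cr^k$ on $B(z_i,r/2)$. We apply Lemma \ref{layers} to $(W,r^2\Delta W)$. It shows that the restrictions $W^\pm$ of $W$ to the layers just above and below $\gamma_i$ extend to the complex ball of radius $cr$ about $z_i$, with bound $Cr^k$.

Put $\psi^\pm(\xi,Y)=W^\pm(\xi,\gamma_i(\xi)+Y)-e_i(\xi)Y^{m_i}$. Then $|\psi^\pm|\le2E$ for real $\xi$ and $0\le\pm Y\le\sigma_i$. For any fixed $L'$ we also have $|\psi^\pm|\le Cr^k$ for complex $|\xi-\xi_0|\le cr$ and $|Y|\le L'\sigma_i$. Fix a large constant $L$, and apply the two-constants theorem first in $\xi$ and then in $Y$. If $c'$ is small and $L'$ is large, the harmonic measure of the outer boundary is at most $\omega/8$ each time. Therefore
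\begin{equation}\label{psi}
|\psi^\pm|\le CE(r^k/E)^{\omega/4}=C\varrho^{3/4}A=o(A)\qquad\text{for }|\xi-\xi_0|\le c'r,\ |Y|\le L\sigma_i.
\end{equation}
Since $W\in C^3$, the difference $W^+-W^-$ has zero Cauchy data on $\gamma_i$. By \eqref{psi}, $\Delta^2(W^+-W^-)=O(A)$ on the complex ball of radius $L\sigma_i/3$ about each real point of $\gamma_i$ with $|\xi-\xi_0|\le c'r/2$. If $L$ is large, the Cauchy--Kovalevskaya theorem, scaled to this ball, gives $|W^+-W^-|\le C\sigma_i^4A=o(E^{1+d})$ in the sleeve. So $W_i=W^+$ approximates $w$ on both sides of $\gamma_i$. Finally, \eqref{prep} follows from \eqref{psi} by Rouch\'e's theorem, Weierstrass preparation and the maximum principle.
\end{proof}

Let $\hat\gamma_i$ be the mean of the roots $\zeta_{il}$, and let $S_i=\max_l|\zeta_{il}-\hat\gamma_i|$ be their spread. Write
\[
\prod_l(T-\zeta_{il}+\hat\gamma_i)=T^{m_i}+\sum_{j=2}^{m_i}a_{ij}(\xi)T^{m_i-j},\qquad\Theta(\xi)=\max_{i,j}|e_i(\xi_0)|\,|a_{ij}(\xi)|^{m_i/j},
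\]
with $\Theta=0$ if the rank is zero. Then $\Theta\asymp\max_i|e_i|S_i^{m_i}$. Also, $\Theta^{k!}$ is the largest modulus of at most $k$ holomorphic functions, which are bounded by $1$ and real on the real axis.

\begin{lemma}\label{spread}
Let $\xi$ lie in a flat interval of half-length $t$, with $|\xi-\xi_0|\le c_0r$. If $|e_i|S_i^{m_i}\ge E^{1+3d/4}$ at $\xi$, then $S_i\le C\tau t$ and $|e_i|S_i^{m_i}\le C(\tau t)^k$ at $\xi$.
\end{lemma}
\begin{proof}
Write $S=S_i$, $m=m_i$ and $s=\tau t$. The error $E^{1+d}$ is $o(|e_i|S^m)$. By \eqref{prep}, for fixed $\lambda\ge2$ we have $|w|\asymp|e_i|(\lambda S)^m$ at $\eta=\hat\gamma_i\pm\lambda S$, with constants independent of $\lambda$. If $|\eta_0-\hat\gamma_i|\ge2\lambda S+Cs$, then \eqref{flat} makes the values at $\hat\gamma_i+2S$ and $\hat\gamma_i+\lambda S$ comparable. This is impossible for large $\lambda$. Hence $|\eta_0-\hat\gamma_i|\le C(S+s)$, and so $|e_i|S^m\le C(S+s)^k$.

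Now suppose $S\ge\lambda s$ for a large fixed $\lambda$. One of the points $\hat\gamma_i\pm2S$ is at least $2S$ away from $\eta_0$, so $|e_i|S^m\ge cS^k$. The interval $|\eta-\eta_0|\le S/\lambda$ lies in the sleeve, and \eqref{flat} gives $|w|\le C\lambda^{-k}|e_i|S^m$ on it. But some root is at least $S/2$ away from $\eta_0$. So by \eqref{prep}, the maximum of $|w|$ on this interval is at least $c\lambda^{1-m}|e_i|S^m$. Since $m\le k$, this is a contradiction.
\end{proof}

\subsection{Refinement of a chart}
We construct new charts on discs $\tilde D=D(\xi_1,\tilde r)\subset D(\xi_0,c_0r)$ with flat diameter, and with
\begin{equation}\label{range}
E^{1+d/2}\le\tilde E\le E^{1+d/16}.
\end{equation}
In this range $\tilde\varrho\ge E^{2\omega}$ and $\tilde A\le E^{d/32}A$. We divide the roots of each $W_i$ into groups that depend continuously on $\xi\in\tilde D$. For real $\xi$, the division must be invariant under complex conjugation. To a group of $\tilde m$ roots we assign its mean $\tilde\gamma$ and
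\[
\tilde e=U_i(\xi,\tilde\gamma)\prod_{\zeta_{il}\text{ outside the group}}(\tilde\gamma-\zeta_{il}),\qquad\tilde\sigma=(\tilde A/|\tilde e(\xi_1)|)^{1/\tilde m}.
\]

\begin{lemma}\label{criterion}
Assume \eqref{range}, and assume {\rm(C1)} and {\rm(C2)} for the new data of all groups. Suppose that on $\tilde D$ each group satisfies
\begin{equation}\label{sep}
|\zeta-\tilde\gamma|\le\tilde\varrho^{2}\tilde\sigma\ \text{ for its members},\quad|\zeta-\tilde\gamma|\ge\tilde\varrho^{-2}\tilde\sigma\ \text{ for the other roots of }W_i,\quad\tilde\sigma\le\tilde\varrho^{2}\sigma_i.
\end{equation}
Then the self-conjugate groups form a chart. Its rank is at most the old rank, and it is smaller if some $W_i$ has more than one group.
\end{lemma}
\begin{proof}
By \eqref{prep}, \eqref{sep} and Cauchy's estimate for $U_i$,
\[
W_i=\tilde e(\eta-\tilde\gamma)^{\tilde m}+O(\tilde\varrho^2\tilde A)\qquad\text{for complex }|\eta-\tilde\gamma|\le\tilde\sigma.
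\]
This error and $E^{1+d}$ are both $o(\tilde E)$, which gives the first part of (C3). Condition (C4) follows from \eqref{sep} and the old condition (C4).

We have $|W_i|\ge\frac23\tilde A$ on the circles $|\eta-\tilde\gamma|=\tilde\sigma$ and $|\eta-\gamma_i|=\sigma_i$. There are no zeros between these circles, so by the minimum principle the same bound holds there. The disc of a group that is not self-conjugate is disjoint from its conjugate, and so misses the real axis. Together with the old condition (C3), this gives the second part of (C3). Finally, two or more groups from one $W_i$ contribute at most $m_i-2$ to the rank.
\end{proof}

We use two constructions. In both, the bound on the slopes $|\gamma_i'|$ grows by at most $C/n$. We will start from slope $0$ and refine $O(\log n)$ times, so the slopes stay below $1$. For $\hat\gamma_i$, the bound $|\hat\gamma_i'-\gamma_i'|\le C/n$ follows from \eqref{width}, \eqref{prep} and Cauchy's estimate.

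\medskip\noindent\textbf{Type I: no splitting.} Put $E_1=E^{1+d/8}$. Let $\xi_1$ be real with $|\xi_1-\xi_0|\le c_0r/2$. Let $\tilde r$ be the largest radius, at most $c_0r/2$, such that $\Theta\le E_1$ on $\tilde D$. Suppose that $\tilde r>0$ and that the diameter of $\tilde D$ is flat. We take one group for each $W_i$ and set
\[
\tilde E=E_1(\tilde r^k/E_1)^{d/32}\le E_1^{1-d/32}\le E^{1+d/16}.
\]
If $\tilde r\ge E^{d/(16k)}r$, then $\tilde E/\tilde r^k\le E/r^k$ and (C2) holds. Otherwise $\Theta$ attains the value $E_1$ on the closure of $\tilde D$. In this case the functions defining $\Theta^{k!}$ are within $E^{3k!}$ of Taylor polynomials of bounded degree on $\tilde D$. Hence $\Theta\ge cE_1$ at some real point of $\tilde D$. Lemma \ref{spread} gives $E_1\le C(\tau\tilde r)^k$. So $\tilde E/\tilde r^k=(E_1/\tilde r^k)^{1-d/32}\le n^{-2k}$, and (C2) holds again. In both cases $\tilde E\ge E_1$, which completes \eqref{range}.

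Condition (C1) follows from the old one by the Schwarz lemma, \eqref{prep} and (C4). Finally, \eqref{sep} follows from
\[
S_i/\tilde\sigma\le C(E_1/\tilde E)^{1/k}\le C(\tilde E/\tilde r^k)^{d/(32k)}\le\tilde\varrho^2,\qquad\tilde\sigma/\sigma_i\le CE^{d/(32k)}\le\tilde\varrho^2.
\]

\medskip\noindent\textbf{Type II: splitting.} Here we assume $E>2^{-2kn}$. For each $i$, let $b_{ij}(\xi)$ be the $j$th elementary symmetric function of the differences $\zeta_{il}-\zeta_{il'}$, $l\ne l'$. On $D(\xi_0,c_0r)$, approximate all $b_{ij}$ within $E^{3k^2}$ by polynomials of degree $O(n)$. Let $\mathcal Z$ be the set of the $O(n)$ zeros of the nonzero ones. For real $|\xi_1-\xi_0|\le c_0r/2$, put
\begin{equation}\label{whitney}
t(\xi_1)=\min\Bigl\{\frac{c_0r}2,\ \max\Bigl\{\frac{\dist(\xi_1,\mathcal Z)}{Cn},\ E^{3k^2}r\Bigr\}\Bigr\},\qquad\tilde r=\frac{c\,t(\xi_1)}n.
\end{equation}
On $D'=D(\xi_1,t(\xi_1))$, each $|b_{ij}|+E^{3k^2}$ varies by a bounded factor. For $s\ge E^3$ we have
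\[
\prod_{l\ne l'}\max\{1,|\zeta_{il}-\zeta_{il'}|/s\}\asymp\max_{j\ge0}|b_{ij}|s^{-j},\qquad b_{i0}=1.
\]
Hence each entry in the ordered list of the numbers $|\zeta_{il}-\zeta_{il'}|+E^3$ varies by a bounded factor on $D'$. Along a path in $D'$ the roots can be labelled continuously. Each of these numbers then moves within a union of at most $k^2$ intervals of bounded ratio. So it also varies by a bounded factor.

For a root $\zeta$ of $W_i$ and $s\ge0$, put
\[
\varphi_\zeta(s)=|e_i(\xi_0)|\prod_l\max\{s,|\zeta-\zeta_{il}|\}.
\]
For $s>0$ and $\lambda\ge1$ we have $\lambda\le\varphi_\zeta(\lambda s)/\varphi_\zeta(s)\le\lambda^k$. For two roots of the same $W_i$ and $s\ge|\zeta-\zeta'|$ we have $\varphi_\zeta(s)\asymp\varphi_{\zeta'}(s)$. By \eqref{width}, $\varphi_\zeta(s)\le Cs$ for $s\le\sigma_i$. It follows that each $\varphi_\zeta(|\zeta-\zeta'|)+E^3$ varies by a bounded factor along paths in $D'$. There are at most $k^2$ such numbers, and $21k^3\omega<d/6$. So we can choose $\tilde E\in[E^{1+d/2},E^{1+d/3}]$ such that
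\begin{equation}\label{clear}
\varphi_\zeta(|\zeta-\zeta'|)\notin[\tilde EE^{10k\omega},\ \tilde EE^{-10k\omega}]\qquad\text{throughout }D'.
\end{equation}
We put $\zeta$ and $\zeta'$ in the same group if $\varphi_\zeta(|\zeta-\zeta'|)<\tilde E$. By \eqref{clear} and the properties of $\varphi$, this is an equivalence relation. It is continuous in $\xi$ and invariant under conjugation. The groups stay apart, so $\tilde\gamma$ and $\tilde e$ are holomorphic on $D'$.

The functions $\tilde e$ and the differences of the $\tilde\gamma$ have moduli between $E^C$ and $E^{-C}$ on $D'$, and $\log(1/E)=O(n)$. The gradient estimate for their harmonic log-moduli shows that they are nearly constant on $\tilde D$, if $c$ in \eqref{whitney} is small. For $s$ between the diameter of a group and its distance from the other roots, $\varphi_\zeta(s)\asymp|\tilde e|s^{\tilde m}$. Since $\tilde E\le\tilde A\le\tilde EE^{-2\omega}$, \eqref{clear} gives the first two conditions in \eqref{sep}. The third follows from the second if $W_i$ has several groups, and as for Type I if it has one.

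Now suppose that $\Theta(\xi_1)>E^{1+d/4}$ and that the diameter of $\tilde D$ is flat. Lemma \ref{spread} gives $\tilde E\le\Theta(\xi_1)\le C(\tau\tilde r)^k$, so (C2) holds. If $W_i$ has several groups, Lemma \ref{spread} applies to it, and $|\tilde\gamma-\hat\gamma_i|\le CS_i(\xi_1)\le C\tau\tilde r$ on $D'$. Thus the slopes on $\tilde D$ differ from that of $\hat\gamma_i$ by at most $C\tau$. Finally, for an index attaining $\Theta(\xi_1)$, the two most distant roots satisfy $\varphi_\zeta(|\zeta-\zeta'|)\asymp\Theta(\xi_1)$, and so lie in different groups. By Lemma \ref{criterion} we obtain a chart of smaller rank.

\subsection{Counting the charts}
\begin{proof}[Proof of Proposition \ref{aligned}]
Take $h_0$ from Lemma \ref{cartan} with $N=k$, $\lambda_1=k!(1+d/8)$ and $\lambda_2=k!(1+d/4)$. A \emph{node} is a chart together with a number $h\in[h_0,\log(1/E)]$. Its \emph{core} is the interval $|\xi-\xi_0|\le c_0e^{-h}r$. Its \emph{weight} is $h^{-2}n^{7\cdot\text{rank}}$.

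By \eqref{power}, the data $r=1/8$, $E=n^{-5k}$ and the single triple $(\eta_*,e,k)$ form a chart about each $\xi_0\in[-\frac14,\frac14]$. We begin with $O(1)$ such nodes, with $h=h_0$, whose cores cover this interval.

A node is \emph{final} if $E\le2^{-2kn}$. The core of any other node is covered by the cores of its children, which are chosen as follows.
\begin{itemize}
\item The part where $\Theta\le E^{1+d/4}$ is covered by Lemma \ref{cartan}, applied to $\Theta^{k!}$ on $D(\xi_0,c_0r)$ with $\Lambda=\log(1/E)$. This gives $O(n^2)$ discs of Type I, with $\sum h_l^{-2}\le Ch^{-2}$.
\item The part where $\Theta>E^{1+d/4}$ is covered by cores of Type II, centred in this part and with $h=h_0$. The function $t$ in \eqref{whitney} is $1$-Lipschitz, and $\int d\xi/t(\xi)=O(n^3)$. Hence $O(n^4)$ discs suffice.
\end{itemize}
If the diameter of one of these discs is not flat, we discard the disc and cover its strip by Lemma \ref{nonflat}. Each remaining disc carries a chart and becomes a child.

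The parent has $h^{-2}\ge cn^{-2}$, and children of Type II have smaller rank. So the total weight of the children is at most $C$ times that of the parent. By \eqref{range}, $\log(1/E)$ grows by a factor of at least $1+d/16$ in each generation. There are therefore $O(\log n)$ generations, and their total weight is at most $n^C$. Each node has weight at least $cn^{-2}$. Thus there are at most $n^C$ nodes and discarded discs.

A final node has $2^{-4kn}\le E\le2^{-2kn}$. By (C3), the part of $Z_n$ in its strip lies in its sleeves, and $\sigma_i\le2^{-n}$ by \eqref{width}. So the discs of radius $r/4$ about the points $(\xi_0,\gamma_i(\xi_0))$ are resolved. They cover the part of $Z_n$ over the core.
\end{proof}

\section{An inexact PDAS method with compression}\label{sec4}
Both subroutines of Algorithm \ref{alg} solve systems of linear inequalities for bounded coefficient vectors. The inequalities are indexed by points of semialgebraic sets in at most four variables. A violated inequality can therefore be found in polynomial time. Suppose that all inequalities hold with a margin $2^{-\mathrm{poly}}$ on a ball of radius $2^{-\mathrm{poly}}$. Then the cuts can be rounded to rational ones without cutting this ball, and the ellipsoid method \cite{GLS} finds a rational solution in polynomial time.

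\subsection{Numerical computation of the Newton equations}
The next lemma is proved in the Appendix.
\begin{lemma}\label{vertices}
Let $F\ne0$ be a polynomial with rational coefficients and degree at most $q$. One can compute in polynomial time a nonempty set $\mathcal V$ of $O(q^3)$ algebraic points with the following property. Let $z\in Z(F)$ and $0<R\le\dist(z,\mathcal V)$. In suitable orthonormal coordinates with origin $z$ and unit of length $cR/q^2$, the part of $Z(F)$ over $|\xi|<1$ consists of the graphs of a stack.
\end{lemma}

\begin{proposition}\label{solve}
Given a pattern and $n$, one can compute a piecewise polynomial $\tilde p$ with $\sup_\Omega|\tilde p-p|\le2^{-n}$, where $p$ solves \eqref{newton}. The time is polynomial in $n$ and the size of the pattern.
\end{proposition}
\begin{proof}
Let $F$ be the polynomial of the pattern, $q$ its degree, and $U=(y,p)$. Put $\eps=(2^nq)^{-C}$ with a large $C$. Starting from a rational square containing $\Omega$, subdivide dyadically until each square $Q$ is \emph{good} or has side at most $\eps$. Good means that its side $s$ satisfies $s\le cq^{-2}\min\{1,\dist(Q,\mathcal V)\}$. The number of squares is $N=O(q^7\log(1/\eps))$. The \emph{elements} are the components $T$ of the sets $(\Omega\cap\operatorname{int}Q)\setminus Z(F)$.

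From an element of a good square, $U$ extends holomorphically, with bound $C$, to the complex ball of radius $10s$ about the centre of the square. If the element is within a large fixed multiple of $s$ of $Z(F)\cap\bar\Omega$, this follows from Lemmas \ref{vertices} and \ref{layers}, provided $c$ is small. Otherwise it is interior analyticity.

We seek pairs $U_T$ of polynomials of degree $C\log(1/\eps)$, written in coordinates scaled to their square. They are constant if the square is not good. With a large constant $M$ we require, componentwise:
\begin{enumerate}
\item[(a)] the coefficients are bounded by $M$, and so are $U_T$ and $\nabla U_T$ on $\bar T$;
\item[(b)] $|U_T(z)-U_{T'}(z')|\le M(|z-z'|+\eps)$ for all $z\in\bar T$ and $z'\in\bar T'$;
\item[(c)] for elements of good squares, the differential equations of \eqref{newton} hold within $\eps$ on $T$, $|U_T|\le\eps$ on $\bar T\cap\partial\Omega$, and $|\nabla U_T-\nabla U_{T'}|\le\eps$ on $\bar T\cap\bar T'\cap\Omega$.
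\end{enumerate}
In (c), the data are replaced by polynomials within $\eps/10$. The function $U$ is Lipschitz by Lemma \ref{pdas} and belongs to $C^1(\Omega)$. So its Taylor polynomials on good squares and its point values on the others satisfy (a)--(c) with the margin required above. Hence we find a solution $\tilde U=(\tilde y,\tilde p)$ in polynomial time.

Let $\phi\in H^2\cap H^1_0(\Omega)$, extended to $H^2(\mathbb R^2)$. Almost every line parallel to an axis meets $Z(F)$ at most $q$ times. The one-dimensional Sobolev inequality on these lines and the embedding $H^1\subset L^4$ give
\[
\int_{(Z(F)\cap Q)\cup\partial Q}(|\phi|+|\nabla\phi|)\le Cqs^{1/2}\|\phi\|_{H^2}.
\]
Apply Green's formula to $\int\tilde U\Delta\phi$ on each element. The residuals and jumps are $O(\eps)$ on good squares and between them. All remaining terms are bounded and are supported on squares of side at most $\eps$. Taking $\phi=\mathcal Sv$ with $v\in L^2$, we see that $\tilde U$ satisfies \eqref{newton} up to $L^2$ errors $O(Nq\eps^{1/2})$. By Lemma \ref{pdas}, $\|\tilde U-U\|_{L^2}\le CNq\eps^{1/2}$. Averaging (b) over $\Omega\cap B(z,t)$ gives
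\[
\sup_\Omega|\tilde U-U|\le C\bigl(t+\eps+Nq\eps^{1/2}/t\bigr).
\]
With $t=\eps^{1/4}$, this is at most $2^{-n}$.
\end{proof}

\subsection{Compression of the active sets}
Let $\mu$ be as in Theorem \ref{structure}, and put $K=29\mu^2$.

\begin{proposition}\label{compress}
Let $\nu$ be large, and let $\tilde p$ be a piecewise polynomial with $\sup_\Omega|\tilde p-p^*|\le2^{-K\nu}$. In time polynomial in $\nu$ and the size of $\tilde p$, one can compute a pattern for which the solution of \eqref{newton} satisfies $\|p-p^*\|_{L^\infty}\le2^{-\nu}$. The size of this pattern is at most $\nu^C$, whatever the size of $\tilde p$.
\end{proposition}
\begin{proof}
Put $N=2\mu\nu$ and fix $\ell\in\{a,b\}$. The semialgebraic set $\tilde Z=\{|\tilde p-\alpha\ell|\le2^{-K\nu}\}$ satisfies $\{w=0\}\subset\tilde Z\subset Z_{2N}$. Let $M$ be a large constant. For a dyadic square $Q$, scaled to unit side, we try all $0\le j\le\mu$ and all $v\in\{(1,0),\dots,(1,\mu)\}$. In each case we look for a polynomial $F_Q$ of degree at most $MN$, with coefficients bounded by $M$, such that
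\begin{equation}\label{test}
\partial_v^jF_Q\ge1\ \text{ on }Q,\qquad|F_Q|\le M2^{-N}\ \text{ on }\tilde Z\cap Q.
\end{equation}
If the ellipsoid method finds none within its time bound, we subdivide $Q$, unless its side is at most $2^{-N}$.

If $Q$ misses $\tilde Z$, the search succeeds with $j=0$. We claim that it also succeeds if $Q$ has side $s$ and meets a resolved disc for $Z_{2N}$ of radius $t\ge Cs$. Among the functions $\gamma_i$ of this disc, take those whose graphs pass within $2^{-2N}$ of a point of $\tilde Z\cap Q$, measured in $\eta$. Let $j$ be their number, and form $G=\prod_i(\eta-\gamma_i(\xi))/s$, with each factor divided by $s$. In the scaled coordinates, each factor is holomorphic and bounded on the complex ball of radius $10$. Up to $O(s/t)$, it is affine with a gradient of length between $1$ and $\sqrt2$. Each such gradient is nearly orthogonal to at most one of the $\mu+1$ directions. So $|\partial_v^jG|\ge c$ on $Q$ for some $v$. Also $|G|\le C2^{-N}$ on $\tilde Z\cap Q$. A multiple of a Taylor polynomial of $G$ therefore satisfies \eqref{test} with a margin, which proves the claim.

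Thus every square of side $s$ on which the search fails meets one of the discs of Theorem \ref{structure} of radius $O(s)$. Each such disc meets $O(1)$ squares of that side. So there are at most $N^C$ squares in all.

Round the coefficients of each $F_Q$ to $O(N)$ bits, so that $\partial_v^jF_Q\ge1/2$ on $Q$ and $|F_Q|<2M2^{-N}$ on $\tilde Z\cap Q$. Let $X$ be the union, over both values of $\ell$, of the sets $Q\cap\{|F_Q|\le2M2^{-N}\}$ and of the final squares on which the search failed. On each line in direction $v$, divided differences bound the length of such a sublevel set by $C2^{-N/\mu}$ times the side of $Q$. Hence
\[
|X|\le C2^{-N/\mu}+N^C4^{-N}\le C4^{-\nu}.
\]
Let $F$ be the product of a fixed polynomial vanishing on $\partial\Omega$, the equations of the sides of all squares, and all polynomials $F_Q^2-4M^24^{-N}$. Its size is at most $\nu^C$. Label each cell by the value of $\tilde p$ at one of its points. A cell either lies in $X$ or misses $X$. In the second case it misses both sets $\tilde Z$. There $p^*-\alpha\ell$ has constant sign, equal to that of $\tilde p-\alpha\ell$, so the label is exact. Therefore $Vp^*+g-u^*$ is bounded and vanishes a.e. outside $X$, and \eqref{res} finishes the proof.
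\end{proof}

\subsection{Complexity of the two-phase strategy}
\begin{proof}[Proof of Theorem \ref{main}]
Take $\theta$ from Corollary \ref{measure}. Choose $J$ with $(1+\theta/2)^{J-1}\ge4K$, and choose $n_0$ large. Suppose that $\|\tilde p-p^*\|_{L^\infty}\le2^{-K\nu}$ before Step 1. Let $e_i$ be the error after the $i$th PDAS step in Step 2. Proposition \ref{compress} gives $e_1\le2^{-\nu/2}$. By \eqref{res2} and Corollary \ref{measure},
\[
e_{i+1}\le Ce_i^{1+\theta}+2^{-2K\nu-1}\le\max\{e_i^{1+\theta/2},\,2^{-2K\nu}\}.
\]
Hence $e_J\le2^{-2K\nu}$, and the hypothesis holds again after $\nu$ is doubled. The algorithm stops after $O(\log2n)$ rounds with $\nu=O(n)$. The error bounds follow, since the projection is nonexpansive.

In each round, Step 2 starts from a pattern of size at most $\nu^C$ and applies a fixed number of polynomial time procedures. So its time and the size of its output are bounded by one fixed polynomial in $\nu$. The same then holds for the time of Step 1 in the next round. Summing over the rounds proves the theorem.
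\end{proof}

\section{Concluding Remarks}\label{sec5}
Under Assumption \ref{ass}, the two-phase strategy can be carried out in function space at a bit cost polynomial in the number of digits, whatever the shape of the active set. Thus the algebraic rates of the usual discretizations are not inherent in these problems.

This is a complexity result. The exponent is large, we have not implemented the algorithm, and we make no claim about its practical efficiency. The number $\mu$ and some other parameters are obtained by compactness, so the bound is not uniform in the data or in $\alpha$. We have not treated three dimensions, variable coefficients, or the case $ab=0$, in which the free boundary may reach $\partial\Omega$. Theorem \ref{structure} does not assert that the free boundary has finitely many singular points.

\appendix
\section{Proofs of Lemma \ref{layers} and Lemma \ref{vertices}}
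\begin{proof}[Proof of Lemma \ref{layers}]
Let $\gamma_j$ be the functions of the stack and $t_j=\gamma_j(0)$. Let $Y(\xi,t)$ be continuous and piecewise affine in $t$, with $Y(\xi,t_j)=\gamma_j(\xi)$ and with slope $1$ outside the nodes. Then $Y$ is holomorphic in $\xi$, $Y(0,t)=t$, and $|Y_t-1|\le1/4$. By Cauchy's estimate, $|Y_\xi|\le C$ for $|\xi|\le1/2$ and $|t|\le1$. So $\Phi(\xi,t)=(\xi,Y(\xi,t))$ is uniformly bi-Lipschitz on a fixed small square about $0$, and it straightens all the graphs.

In this square, $\Phi^{-1}(O)$ is a union of horizontal strips. Indeed, each layer lies inside or outside $O$, and by convexity a graph lies in $O$ if both adjacent layers do. The set $O\cap B(0,c)$ is connected and has area bounded below. So its preimage lies in one strip, whose height is bounded below. On this strip, $\hat U=U\circ\Phi$ satisfies
\[
-\operatorname{div}(\mathsf A\nabla\hat U)=Y_t(\mathsf B\hat U+G\circ\Phi),\qquad\mathsf A=\begin{pmatrix}Y_t&-Y_\xi\\-Y_\xi&(1+Y_\xi^2)/Y_t\end{pmatrix}.
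\]
It vanishes on those horizontal edges of the strip that lie inside the square. The equation is uniformly elliptic. Its coefficients and data are holomorphic in $\xi$, uniformly in $t$.

We now argue as in \cite{MN}. By difference quotients, all $\partial_\xi^j\hat U$ are in $H^1$ on smaller squares. Fix $J\ge1$ and put $\delta=c/J$. Let $X_j$ be $\delta^j$ times the $H^1$ norm of $\partial_\xi^j\hat U$ on the part of the strip in the square of half-side $c_1-j\delta$. Caccioppoli's inequality for the differentiated equation gives $X_0\le CM$ and
\[
X_j\le CX_{j-1}+C\sum_{i=1}^j(Cj\delta)^iX_{j-i}+C(Cj\delta)^jM,\qquad1\le j\le J.
\]
Hence $X_J\le C^{J+1}M$. This means that $\|\partial_\xi^J\hat U\|_{H^1}\le C^{J+1}J!\,M$ on a fixed smaller square. So $\xi\mapsto\hat U(\xi,\cdot)$ is holomorphic near $0$ with values in $H^1$, with bound $CM$.

The same holds for the flux $(\mathsf A\nabla\hat U)_2$. Indeed, the equation expresses its $t$-derivative by $\partial_\xi(\mathsf A\nabla\hat U)_1$ and lower order terms. The $t$-interval has length bounded below. By the one-dimensional Sobolev inequality, $\hat U$ and the flux are therefore holomorphic in $|\xi|<c$ and bounded by $CM$ for each fixed small $t$. These are the Cauchy data of $U$ on the curve $\eta=Y(\xi,t)$.

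Each component in the statement contains a point of such a curve, with $t$ small and different from all $t_j$. This curve is uniformly noncharacteristic near $\xi=0$, because $Y_\xi(0,t)$ is real and $Y_{\xi\xi}$ is bounded. The Cauchy--Kovalevskaya theorem, with the $\mathsf B$ and $G$ of this layer, gives a solution that is holomorphic and bounded by $CM$ on a fixed ball. Since $U$ is real analytic on the component, the two functions agree near that point, and hence on the whole component.
\end{proof}

\begin{proof}[Proof of Lemma \ref{vertices}]
Make $F$ square-free. Choose a rational rotation after which the top degree part of $F$ is nonzero at $(1,0)$, $(0,1)$ and $(1,\pm1)$. Among $O(q)$ candidates, one works. Then $F$ has no common factor with $F_\eta$ or $F_\xi\pm F_\eta$, and its leading coefficient in $\eta$ is constant. Let $\mathcal K\subset\mathbb C$ be the set of the $O(q^2)$ zeros of the three resultants with respect to $\eta$. Put into $\mathcal V$ all points of $Z(F)$ with $\xi\in\operatorname{Re}\mathcal K$. Do the same with $\xi$ and $\eta$ exchanged, and add the origin.

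Let $z=(\xi_0,\eta_0)$ be as in the statement. It is a regular point of the curve. We order the coordinates so that the slope at $z$ has modulus at most $1$. Let $I$ be the component of $\mathbb R\setminus\operatorname{Re}\mathcal K$ containing $\xi_0$. Over $I+i\mathbb R$, the roots $\gamma_j(\xi)$ of $F$ are holomorphic and distinct, with $\gamma_j'\ne\pm1$. Each of them is real on all of $I$ or nowhere on $I$. The branch $\gamma$ through $z$ has $|\gamma'|<1$ on $I$, and at a finite end of $I$ it reaches a point of $\mathcal V$. Hence $D(\xi_0,R/2)\subset I+i\mathbb R$.

Let $g$ be $\gamma'-1$ or a difference of two branches. It has no zeros in this disc. By B\'ezout's theorem, it is constant or takes each value at most $q^2$ times. So the image of $\log g$ contains no disc of radius $\pi(q^2+1)$. By Bloch's theorem, $|g'/g|\le Cq^2/R$ on $D(\xi_0,R/4)$. Thus $g$ is nearly constant on $D(\xi_0,cR/q^2)$. In particular $|\gamma'|\le5$ there, and the real branches form a stack.
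\end{proof}

\end{document}
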